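# Multi-Branch Split Cuts for Integer Variable Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single node flow sets with $n$ arcs whose integer variables are bounded by $\bar v$. We ask for the least $t$ such that, for all capacities, finitely many rounds of $t$-branch split cuts on the integer variables give the convex hull. For $\bar v=1$ it is known that $t=1$. We first show that $t=1$ is still enough if at most two variables are not binary. Next we prove that $t=\Theta(n\bar v)$ for $2\le \bar v\le 2^{n/120}$. In this range, splitting every variable at every value is therefore optimal in the worst case, up to a constant factor. For larger or infinite bounds, $t$ lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. The lower bounds hold with capacities whose ratios are arbitrarily close to one.

## 1 Introduction

Many cutting planes for capacitated network design are obtained by rounding one integer linear form up and down. When the design variables are binary, repeating this operation produces the convex hull. We determine how much more is needed when they are general integers.

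Our object is the set

$$S=\{(y,x)\in\mathbb R^{2n}_+:\ \sum_{i=1}^n y_i\le b,\ y_i\le a_ix_i,\ x_i\le v_i,\ i=1,\dots,n,\ x\text{ integer}\}$$

of Klabjan and Nemhauser (2002). Here $b$ and the $a_i$ are positive integers, and each $v_i$ is a positive integer or $\infty$. Let $P=conv(S)$ and let $R$ be the linear relaxation of $S$.

Klabjan and Nemhauser extend the flow covers of Padberg, Van Roy and Wolsey (1985) to $S$. The proofs of their Proposition 2 and Theorems 4 and 5 share one feature: at every violating point, an integer linear form in $x$ lies strictly between two consecutive integers. These inequalities are thus split cuts. Their Theorem 11 implies that one round of split cuts gives $P$ when the capacities are equal, whatever the bounds. When all bounds are one, $n$ rounds give $P$, whatever the capacities (Balas 1998). What happens when both are general?

Let $\tau(n,\bar v)$ be the least number of splits that a cut must be allowed to use simultaneously, so that finitely many rounds give $P$ for every instance with $n$ arcs and all $v_i\le\bar v$. Thus $\tau(n,1)=1$. We prove that there is a constant $c>0$ such that

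$$c\min\{n\bar v,\ 2^{n/120}\}\ \le\ \tau(n,\bar v)\ \le\ \min\{n\bar v,\ 2^{O(n\log n)}\}\qquad\text{for } 2\le\bar v\le\infty. \tag{1}$$

Infinite split rank was discovered by Cook, Kannan and Schrijver (1990). It was characterized by Basu, Cornuéjols and Margot (2012) for intersection cuts and by Del Pia (2012) in general. Li and Richard (2008) introduced $t$-branch split cuts. Dash and Günlük (2013) gave a mixed integer set with $n$ integer variables on which finitely many rounds fail for $t=n-1$. Dash, Günlük and Morán (2020) obtained the same conclusion for lattice cuts. Dash et al. (2014) showed that $t$ must grow exponentially in $n$ if every facet is to be derived in one round. All these constructions have several rows. The lower bound in (1) has one row besides the bounds and variable upper bounds, and it allows any finite number of rounds. We know of no earlier superlinear lower bound on $t$ that allows this, even for general mixed integer programs.

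Section 2 contains the upper bounds. Section 3 encodes certain integer systems as flow sets, and Section 4 uses this encoding to prove the lower bounds. Section 5 treats related sets and branch-and-bound.

### Basic Properties

A *split set* is a set $\{x:\pi_0<\pi x<\pi_0+1\}$ with $\pi,\pi_0$ integral. We allow $\pi=0$. A *$t$-branch set* is a union of $t$ split sets. A *$k$-lattice set* is a set $\{x:\Pi x\notin\mathbb Z^k\}$, where $\Pi$ is an integer matrix with $k$ rows. None of these sets contains an integer point, and every $t$-branch set lies in a $t$-lattice set. Both kinds of sets are preserved by taking preimages under integer affine maps.

For either family of sets $W$, define $R^0=R$ and

$$R^{r+1}=\bigcap_W\ \overline{conv}\,\{(y,x)\in R^r:\ x\notin W\}.$$

This is one round of all *$t$-branch split cuts*, or of all *$k$-lattice cuts*. The disjunctions involve only $x$. We have $P\subseteq R^{r+1}\subseteq R^r$.

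The cuts *suffice* if $R^r=P$ for some $r$. A valid inequality has *infinite rank* if every $R^r$ contains a point violating it. Since $P$ is a full-dimensional polyhedron, some facet then has infinite rank too. By $\mathbf 1$ and $e_i$ we denote the all-ones vector and the unit vectors.

**Example.** Let $a=(6,10)$, $b=14$ and $v=(\infty,\infty)$. The inequality $y_1+y_2\le 6+4x_1+4x_2$ is an unbounded flow cover inequality. A point of $R$ violating it has $2x_1+6x_2>6$ and $4x_1+4x_2<8$. It therefore lies over the split set $1<x_1+x_2<2$. □

## 2 Upper Bounds

The first statement below uses the sequential convexification of Balas (1998). The second follows the flatness argument of Dash et al. (2014).

**Proposition 1.**

1. *If all $v_i$ are finite, then $t$-branch split cuts suffice for $t=\max\{1,\sum_{i:v_i\ge2}v_i\}$.*
2. *For arbitrary $v$, they suffice for some $t=2^{O(n\log n)}$.*

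*Proof.* 1. Use the split sets $j<x_i<j+1$ for all $i$ with $v_i\ge2$ and all $0\le j<v_i$. They show that $R^1$ lies in the convex hull of the points of $R$ that are integral in these coordinates. For a binary variable, $x_i=0$ and $x_i=1$ define faces of this hull. One more split therefore makes $x_i$ integral as well, and we repeat this for each binary variable.

2. Let $my\le u_0+ux$ define a facet. Validity implies $u_i\ge0$ whenever $v_i=\infty$. Project the violating points of $R$ onto the coordinates $x_i$ for which $v_i<\infty$ or $u_i>0$. The projection is bounded and convex. It has no integer point, since the omitted coordinates of $x$ could be rounded up.

A bounded convex subset of $\mathbb R^d$ without integer points has width $O(d^2)$ in some nonzero integer direction (Kannan and Lovász 1988). It is thus covered by $O(d^2)$ split sets and $O(d^2)$ lattice hyperplanes. Recursion in each hyperplane gives a cover by $2^{O(n\log n)}$ split sets. Hence the facet is obtained in one round. □

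The example of Cook, Kannan and Schrijver has only two integer variables. We next show that it has no counterpart among flow sets. We use the following theorem of Del Pia (2012). If a valid inequality for a rational mixed integer set has infinite split rank, then the face of the hull that it defines, projected onto the integer variables, has a face $G$ with two properties:

- some point of $G$ is the projection of a violating point of the relaxation;
- the relative interior of $G$ lies in no split set.

**Theorem 1.** *If $v_i\ge2$ for at most two indices $i$, then split cuts suffice.*

*Proof.* Suppose that a facet $my\le u_0+ux$ has infinite split rank, and let $G$ be as above. By linear programming duality, the largest violation over a point $0\le x\le v$ is $g(x)=\min_{\theta\ge0}g_\theta(x)$, where

$$g_\theta(x)=\sum_{i=1}^n\max\{m_i-\theta,0\}\,a_ix_i+\theta b-u_0-ux .$$

These are the expressions in the validity test of Klabjan and Nemhauser. They are affine in $x$ and convex in $\theta$.

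The polyhedron $G$ is integral. The concave function $g$ is nonnegative on $G$ and positive somewhere on it, so it is positive on the relative interior. By validity, $g$ vanishes at the integer points of $G$. Hence none of them is in the relative interior.

Each binary coordinate is constant on $G$, since otherwise the relative interior lies in $0<x_i<1$. So $G$ lies in a plane. If $G$ is a segment, its relative interior lies in a split set. The same holds if $G$ is unbounded, as one sees by projecting along an integer ray. An integral polygon without interior integer points has its interior in a split set unless it is unimodularly equivalent to $conv\{(0,0),(2,0),(0,2)\}$ (Rabinowitz 1989). Thus $G$ is a triangle with integer vertices $x^1,x^2,x^3$ and integer edge midpoints.

Let $J_j=\{\theta\ge0:g_\theta(x^j)=0\}$. This is the set of minimizers of a convex function of $\theta$, so it is an interval. Choose $\theta$ such that $g_\theta$ vanishes at the midpoint of $x^j$ and $x^k$. Since $g_\theta$ is nonnegative at both ends, $\theta\in J_j\cap J_k$. Three pairwise intersecting intervals have a common point $\theta$. Then $g\le g_\theta=0$ on $G$, a contradiction. □

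## 3 Gap Inequalities

Let $u$ be a positive integer vector and $u_0$ a positive integer, and take $a=2u$ and $b=2u_0+2$. Suppose that $ux=u_0+1$ has no nonnegative integer solution. Then the *gap inequality*

$$\sum_{i=1}^n y_i\le u_0+ux \tag{2}$$

is valid for $P$. Indeed, if $ux\le u_0$, it follows from $\sum y_i\le 2ux$. If $ux\ge u_0+2$, it follows from $\sum y_i\le b$.

**Example (continued).** The equation $3x_1+5x_2=7$ has no nonnegative integer solution. Hence $y_1+y_2\le6+3x_1+5x_2$ is a gap inequality. By Theorem 1 its split rank is finite. □

Gap inequalities of infinite rank are built from the following objects.

**Definition 1.** A *pattern* of range $\rho$, where $\rho\ge2$ is an integer, consists of integer affine forms $f_1,\dots,f_p$ on $\mathbb R^d$ and a compact set $Z\subseteq\{z:z_1=1\}$ such that

1. $f_1(z)=z_1$, and $f_j(z)-z_j$ is constant for $j\le d$;
2. the system $0\le f(z)\le\rho\mathbf 1$ has no integer solution with $z_1=1$;
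3. $Z$ lies in the relative interior of $conv(T)$, where $T$ is the set of integer solutions with $z_1\in\{0,2\}$.

The next proof combines aggregation of equations, as in Bradley (1971), with the height argument of Cook, Kannan and Schrijver (1990).

**Theorem 2.** *Consider a pattern of range $\rho$ with $p$ forms, and let $n\ge2p$. Suppose that $Z$ is contained in no $t$-branch set. Then there are $u,u_0$ such that, for $a=2u$, $b=2u_0+2$ and every $v\ge\rho\mathbf 1$, inequality (2) is valid and has infinite rank for $t$-branch split cuts. The same holds with $k$-lattice sets and $k$-lattice cuts. The ratio $\max a_i/\min a_i$ can be made arbitrarily close to one.*

*Proof.* Define $x(z)=(f(z),\,\rho\mathbf 1-f(z),\,0)\in\mathbb R^n$ and $\sigma=p\rho$, so that $\mathbf 1x(z)=\sigma$. By condition 1, there are $J=n-d$ equations $M_jx=\eta_j$ with integer data whose solutions are the points $x(z)$. Moreover, $x(z)$ is integral exactly when $z$ is.

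Let $\Gamma\ge1$ bound the absolute values of these data. Choose an integer $B\ge4\Gamma(\sigma+1)$ and set

$$u=B^{J+1}\mathbf 1+\sum_{j=1}^JB^jM_j+e_1,\qquad u_0=B^{J+1}\sigma+\sum_{j=1}^JB^j\eta_j .$$

Then $ux(z)=u_0+z_1$ for all $z$. Each $u_i$ is within $2\Gamma B^J$ of $B^{J+1}$, and $u_0$ is within $2\Gamma B^J$ of $\sigma B^{J+1}$. Thus $0<a_i\le b$, and the ratios of the capacities tend to one as $B$ grows.

*Claim 1.* Inequality (2) is valid.

Suppose that $x\ge0$ is integral and $ux=u_0+1$. Then

$$B^{J+1}(\mathbf 1x-\sigma)+\sum_{j=1}^JB^j(M_jx-\eta_j)+(x_1-1)=0. \tag{3}$$

Let $\delta=|\mathbf 1x-\sigma|$. Every other expression in parentheses has absolute value at most $\Gamma(\sigma+\delta+1)$. Therefore

$$\delta\le2\Gamma(\sigma+\delta+1)/B\le 1/2+\delta/6,$$

and so $\delta=0$. The other expressions are now smaller than $B$ in absolute value. Reducing (3) modulo $B,B^2,\dots$ shows that they all vanish. Hence $x=x(z)$ for an integer $z$ with $z_1=1$. Since $x\ge0$, this contradicts condition 2.

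*Claim 2.* Inequality (2) has infinite rank.

Define the affine map $\phi(z,h)=(y,x)$ by

$$x=x(z),\qquad y_1=a_1x_1-z_1+h,\qquad y_i=a_ix_i\quad(i\ne1).$$

Then $\sum y_i=2u_0+z_1+h$, so $\phi(z,h)$ violates (2) by exactly $h$. Direct substitution gives $\phi(z,0)\in S$ for $z\in T$, and $\phi(z,1)\in R$ for $z\in Z$.

By condition 3 and compactness, there is $\epsilon\in(0,1)$ such that for all $z,z'\in Z$ we can write

$$z'=\epsilon z+(1-\epsilon)\tilde z\quad\text{with }\tilde z\in conv(T).$$

We show by induction that $\phi(z',\epsilon^r)\in R^r$ for all $z'\in Z$. The case $r=0$ was just checked.

Let $W$ be any set used in the definition of $R^{r+1}$. Its preimage under $x(\cdot)$ does not contain $Z$, so $x(z)\notin W$ for some $z\in Z$. Now

$$\phi(z',\epsilon^{r+1})=\epsilon\,\phi(z,\epsilon^r)+(1-\epsilon)\,\phi(\tilde z,0).$$

The right-hand side is a convex combination of a point of $R^r$ with $x\notin W$ and of points of $S$. The left-hand side does not depend on $W$, so it belongs to $R^{r+1}$. □

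## 4 Lower Bounds

### 4.1 Bounds Equal to Two

**Theorem 3.** *Let $k\ge1$ and $n\ge16k+30$. There are $a,b$ such that, for every $v\ge2\cdot\mathbf 1$, a gap inequality has infinite rank for $k$-lattice cuts, and hence for $k$-branch split cuts.*

*Proof.* Let $q=4k+6$ and $z=(\ell,\xi)\in\mathbb R\times\mathbb R^q$. Take $\rho=2$ and the $2q+3$ forms

$$\ell,\qquad \xi_i+1,\qquad 2\xi_i+\ell\quad(i=1,\dots,q),\qquad \pm\Big(\mathbf 1\xi-1+\frac q2(\ell-1)\Big).$$

An integer solution with $\ell=1$ would have both $\xi=0$ and $\mathbf 1\xi=1$, so there is none.

Put $\zeta=\xi+\frac\ell2\mathbf 1$. For $\ell=0$ and for $\ell=2$, the integer solutions are given by the vectors $\zeta\in\{0,1\}^q$ with $\mathbf 1\zeta=q/2+1$. Therefore $conv(T)$ is described by $0\le\ell\le2$, $0\le\zeta\le\mathbf 1$ and $\mathbf 1\zeta=q/2+1$. Since $(k+1)/q<1/4$, its relative interior contains

$$Z=\{(1,\xi):\ \mathbf 1\xi=1,\ \|\xi\|_2^2\le(k+1)/q\}.$$

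We thus have a pattern.

Let $\Pi$ be an integer matrix with $k$ rows, and let $\Pi'$ consist of its columns for $\xi$. Let $Q$ be the orthogonal projector onto the span of $\mathbf 1$ and the rows of $\Pi'$. Its trace is at most $k+1$. For some $i$, the vector $\xi=Qe_i$ therefore satisfies $\|\xi\|_2^2=Q_{ii}\le(k+1)/q$. Also $\mathbf 1\xi=1$ and $\Pi'\xi=\Pi'e_i\in\mathbb Z^k$. So $(1,\xi)$ lies in $Z$ but not in the $k$-lattice set of $\Pi$.

Since $2(2q+3)=16k+30$, Theorem 2 applies. □

### 4.2 Large Bounds

With $k=n$, one round of lattice cuts gives $P$. A bound beyond $n$ must therefore use the fact that a split set is a single strip.

**Theorem 4.** *Let $q,K,t$ be positive integers with $K\le2^{q-2}$, $t\le qK/36$ and $t+1<\exp(q/8)$. Let $n\ge20q$. There are $a,b$ such that, for every $v\ge28K\cdot\mathbf 1$, a gap inequality has infinite rank for $t$-branch split cuts.*

We need two lemmas. The first says that after fixing a few coordinates, one can escape many strips within a small box. The choice of signs in its proof is due to Bang (1951). Combining that choice with a rescaling goes back to Ball (1991), and was used for hyperplane covers by Yehuda and Yehudayoff (2021). We write $\kappa(H)=\sum_{j\in H}\kappa_j$.

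**Lemma 1.** *Let $E$ be a finite set, $\kappa\in\mathbb R^E$ a positive vector, and $\nu^1,\dots,\nu^t\in\mathbb Z^E$. There is $H\subseteq E$ with $\kappa(H)\le t$ and the following property. For all reals $c_1,\dots,c_t$ there is $\theta\in\mathbb R^E$ such that*

1. *$\theta_j=0$ for $j\in H$, and $|\theta_j|\le\kappa_j/2$ for all $j$;*
2. *$|\nu^k\theta-c_k|\ge1/2$ whenever the support of $\nu^k$ is not contained in $H$.*

*Proof.* Choose $H$ maximal under inclusion such that at least $\kappa(H)$ of the vectors are supported in $H$. The empty set has this property, so $H$ exists, and $\kappa(H)\le t$. Delete the coordinates in $H$ and the vectors supported in $H$. For a set $G$ of remaining coordinates, let $n(G)$ count the remaining vectors that are now supported in $G$. By maximality, $n(G)<\kappa(G)$ whenever $G\neq\emptyset$.

For $r\ge0$, indexed by the remaining coordinates, define

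$$\omega_k(r)=\sum_j(\nu^k_j)^2\exp(-r_j),\qquad \Phi(r)=\sum_j\kappa_jr_j+\sum_k\ln\omega_k(r).$$

Integrality gives $\ln\omega_k(r)\ge-\min\{r_j:\nu^k_j\ne0\}$. With $G_\lambda=\{j:r_j>\lambda\}$ we obtain

$$\Phi(r)\ge\int_0^\infty\big(\kappa(G_\lambda)-n(G_\lambda)\big)\,d\lambda .$$

This is at least a positive multiple of $\max_jr_j$, so $\Phi$ has a minimizer $r\ge 0$. Write $\omega_k=\omega_k(r)$, and let $D$ be the diagonal matrix with entries $D_j=\exp(-r_j)$. The partial derivatives at $r$ are nonnegative, which means that

$$\sum_kD_j(\nu^k_j)^2/\omega_k\le\kappa_j\quad\text{for all }j. \tag{4}$$

For signs $\varepsilon_k=\pm1$ let $\theta=\sum_k\varepsilon_kD\nu^k/(2\omega_k)$. Since $|\nu^k_j|\le(\nu^k_j)^2$, inequality (4) gives $|\theta_j|\le\kappa_j/2$. Choose the signs to maximize

$$\theta^{\top}D^{-1}\theta-\sum_k\varepsilon_kc_k/\omega_k .$$

Reversing $\varepsilon_k$ changes this quantity by $\big(1-2\varepsilon_k(\nu^k\theta-c_k)\big)/\omega_k$. The change is not positive, so $|\nu^k\theta-c_k|\ge1/2$. □

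Now consider the following system in the variables $\xi=(s,g,w)\in\mathbb R^{3q}$:

$$|g_i|\le2Ks_i,\qquad |g_i-2w_i|\le2K(1-s_i)\quad(i=1,\dots,q),\qquad \sum_{i=1}^qg_i=1. \tag{5}$$

An integer solution would have $s_i\in\{0,1\}$ and $g_i=2s_iw_i$. The sum of the $g_i$ would be even, so (5) has no integer solution. For each nonzero $s\in\{0,1\}^q$, however, it is satisfied by the polytope

$$Z_s=\{(s,g,w):\ g_i=2s_iw_i,\ |w_i|\le K\text{ for all }i,\ \sum_is_iw_i=1/2\}.$$

The vertices of $Z_s$ are half-integral. As in Dash et al. (2014), the idea is that pieces lying over different vertices of a cube need different splits.

**Lemma 2.** *If $t\le qK/36$ and $t+1<\exp(q/8)$, then $\bigcup_sZ_s$ is contained in no $t$-branch set.*

*Proof.* Let the split sets be $\pi_0^k<\alpha^ks+\gamma^kg+\delta^kw<\pi_0^k+1$ for $k=1,\dots,t$.

By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most a fraction $\exp(-q/8)$ of $\{0,1\}^q$. We can therefore fix $s$ at distance more than $q/4$ from $0$ and from every $\delta^k\bmod2$. Let $A$ be the support of $s$, so that $|A|>q/4$. On $Z_s$ the $k$th linear form equals $\alpha^ks+\pi^kw$, where

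$$\pi^k_i=\delta^k_i+2s_i\gamma^k_i\equiv\delta^k_i\pmod 2 .$$

Let $E$ consist of the following directions:

- the vectors $e_i$ for $i\notin A$, each with $\kappa=K$;
- the vectors $e_i-e_j$ for $i<j$ in $A$, each with $\kappa=K/q$.

Apply Lemma 1 to the vectors $\nu^k=(\pi^k\psi)_{\psi\in E}$. The resulting set $H$ contains at most $t/K$ directions of the first kind and at most $tq/K$ of the second. Some $i_0\in A$ occurs in at most $2tq/(K|A|)\le8t/K$ of the latter.

Call an index $j$ *exceptional* if $H$ contains $e_j$ or one of $\pm(e_{i_0}-e_j)$. There are at most $9t/K\le q/4$ exceptional indices.

Take $c_k=\pi^k_0+\frac12-\alpha^ks-\frac12\pi^k_{i_0}$, let $\theta$ be given by Lemma 1, and put

$$w=\tfrac12e_{i_0}+\sum_{\psi\in E}\theta_\psi\,\psi .$$

Then $\sum_is_iw_i=1/2$ and $|w_i|\le(1+K)/2\le K$, so $w$ defines a point of $Z_s$. If $\nu^k$ is not supported in $H$, this point avoids the $k$th split set by Lemma 1.

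Suppose that $\nu^k$ is supported in $H$. Then $\pi^kw=\pi^k_{i_0}/2$. For a nonexceptional $j$, we have $\pi^k_j=0$ if $j\notin A$ and $\pi^k_j=\pi^k_{i_0}$ if $j\in A$. If $\pi^k_{i_0}$ were odd, $\delta^k\bmod 2$ would agree with $s$ at all nonexceptional indices. This contradicts the choice of $s$. Hence $\pi^kw$ is an integer, and the point avoids this split set as well. □

The polytopes $Z_s$ lie on the boundary of (5), whereas Theorem 2 needs interior points. To move them inside, we give all rows a common margin that vanishes at integer points of the middle level.

*Proof of Theorem 4.* Write (5) as $C\xi\le c$ with $4q+2$ rows. The entries of $C$ have absolute value at most $2K$. On each $Z_s$ we have $|\xi_j|\le2K$ and $0\le c-C\xi\le4K\cdot\mathbf 1$.

Choose $L$ with $2K\le2^L<4K$, so that $L\le q-1$. For $\beta\in\mathbb R^L$ define the margin $\mu(\beta)=\sum_{j=1}^L2^{j-1}\beta_j$. In the variables $z=(\ell,\xi,\beta)$, take $\rho=28K$ and the forms

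$$\ell,\qquad \xi_j+4K+1,\qquad \beta_j+1,\qquad \ell\pm2\beta_j,$$

together with one form for each row $i$ of $C$:

$$\ell(2c_i+1)+2\mu(\beta)-2C_i\xi . \tag{6}$$

The number of forms is $7q+3L+3\le10q$.

An integer solution with $\ell=1$ has $\beta=0$. Then (6) gives $C_i\xi\le c_i+1/2$, and hence $C\xi\le c$. This is impossible, so condition 2 of Definition 1 holds.

Next we list some points of $T$. Let $\mathcal B$ consist of the vectors $e_j$ and $-e_j+\sum_{i<j}e_i$ for $j=1,\dots,L$. On $\mathcal B$ we have $-1\le\mu\le2^{L-1}$. For every vertex $\bar\xi$ of every $Z_s$, consider the points

$$(0,0,0),\qquad(2,2\bar\xi,\beta)\quad(\beta\in\mathcal B),\qquad(2,2\bar\xi\pm e_j,\mathbf 1)\quad(j=1,\dots,3q).$$

They are integral. The values of (6) at them are, respectively,

$$0,\qquad4(c_i-C_i\bar\xi)+2(1+\mu(\beta)),\qquad4(c_i-C_i\bar\xi)+2^{L+1}\mp2C_{ij}.$$

These values, and those of the other forms, lie in $[0,28K]$. So all the listed points belong to $T$.

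The origin is interior to $conv(\mathcal B)$. Indeed, if $\lambda\beta\le0$ on $\mathcal B$, then $\sum_{i<j}\lambda_i\le\lambda_j\le0$ for all $j$, and induction gives $\lambda=0$.

Let $Q$ be the convex hull of the listed points with $\ell=2$, viewed in the space of $(\xi,\beta)$. Fix $\xi\in Z_s$. Then $Q$ contains $\{2\xi\}\times conv(\mathcal B)$ and the points $(2\xi\pm e_j,\mathbf 1)$. Suppose that a linear function attains its maximum over $Q$ at $(2\xi,0)$. The first set forces its coefficients on $\beta$ to vanish. The points $(2\xi\pm e_j,\mathbf 1)$ then force the other coefficients to vanish. Thus $(2\xi,0)$ is interior to $Q$.

The point $(1,\xi,0)$ is the midpoint of $(0,0,0)$ and $(2,2\xi,0)$, so it is interior to $conv(T)$. Therefore

$$Z=\{1\}\times\bigcup_sZ_s\times\{0\}$$

completes a pattern. By Lemma 2 it lies in no $t$-branch set, and Theorem 2 finishes the proof. □

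**Corollary 1.** *The bounds (1) hold. In particular, $\tau(n,\bar v)=\Theta(n\bar v)$ for $2\le\bar v\le2^{n/120}$.*

*Proof.* The upper bounds are given by Proposition 1. Since $\tau\ge1$, it is enough to prove the lower bound for large $n$.

If $\bar v<28$, Theorem 3 gives $\tau(n,\bar v)>\lfloor(n-30)/16\rfloor$. Otherwise take $q=\lfloor n/20\rfloor$ and $K=\min\{\lfloor\bar v/28\rfloor,2^{q-2}\}$. Theorem 4 gives

$$\tau(n,\bar v)\ge\min\{qK/36,\ \exp(q/8)-1\}.$$

Since $\exp(1/160)>2^{1/120}$, the claim follows. □

With the smallest allowed $B$ in Theorem 2, the numbers $a_i$ and $b$ in these instances have $O(n^2)$ bits. With larger $B$, the capacity ratios approach one, although exactly equal capacities need only one round of split cuts. For $\bar v=\infty$ we determine $\log\tau$ only up to a factor of $\log n$.

## 5 Extensions

Let $S_=$ and $S_\ge$ be obtained from $S$ by replacing $\sum y_i\le b$ with $\sum y_i=b$ and $\sum y_i\ge b$, respectively.

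**Proposition 2.** *The infinite rank conclusions of Theorems 3 and 4 hold for $S_=$ and $S_\ge$ with one additional arc. They also hold for the mixed integer knapsack set*

$$\{(y_0,x)\in\mathbb R_+\times\mathbb Z^n_+:\ y_0+ax\ge b,\ x\le v\}.$$

*Proof.* Add an arc $0$ with $a_0=2$. In all three sets we have $y_0\ge\max\{0,2u_0+2-2ux\}$ and $ux\ne u_0+1$, where $x$ denotes the original variables. Hence $y_0+ux\ge u_0+2$ is valid.

Extend $\phi(z,h)$ by $x_0=1$ and $y_0=2-z_1-h$. The total flow is now $b$, and the new inequality is violated by $h$. The proof of Claim 2 applies without change. For the knapsack set, keep only the coordinates $y_0$ and $x$. □

The covering argument also bounds the size of branch-and-bound trees. Dantchev et al. (2022) use covering by strips for this purpose in binary programs.

**Corollary 2.** *There are equations $ux=u_0+1$ in $n$ nonnegative integer variables, with positive coefficients of $O(n^2)$ bits, that have no solution and have the following property. Every LP-based branch-and-bound proof of infeasibility needs $2^{\Omega(n)}$ nodes, even if it branches on arbitrary split disjunctions.*

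*Proof.* Use the instance of Theorem 4 with $q=\lfloor n/20\rfloor$, $K=2^{q-2}$ and the largest permitted $t$, which is $2^{\Omega(n)}$. Suppose that a tree branches at most $t$ times. Then some point $x(z)$ with $z\in Z$ avoids all of its split sets. This point is nonnegative and satisfies the equation, so it is feasible for the linear program at some leaf. □

Dey, Dubey and Molinaro (2023) prove exponential lower bounds for such trees on systems with exponentially many constraints. Gläser and Pfetsch (2024) prove subexponential bounds for binary programs of polynomial size. Corollary 2 needs only one equation, but it relies on variables with exponentially large ranges and says nothing about the binary case.
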